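# Real valued Borel generators of increasing and radiant functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohebi and Mirzadeh represented increasing and radiant (IR) functions as suprema and infima of elementary functions, some of which take infinite values. We determine when these values can be avoided for real valued IR functions vanishing at the origin, on a separable F-space $X$ ordered by a closed convex pointed cone $S$. We first assume that $X$ is not the sum of $S$ and a finite dimensional subspace. Given any Borel family of real functions that are locally bounded above, we construct a continuous non-negative IR function that no member of the family majorizes. In a Banach space this function is of class $C^\infty$. We then show that the assumption on $S$ is sharp. Finally, we find all cones for which the real valued IR functions vanishing at the origin have a Borel supremal, or infimal, generator made of such functions. In $c_0$, $\ell_p$ and $L^p[0,1]$ $(p<\infty)$ with the usual order, the first generator exists and the second does not.

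*2020 Mathematics Subject Classification.* Primary 26B25; Secondary 26A48, 46A40, 03E15

*Keywords.* Monotonic analysis, increasing and radiant function, abstract convexity, infimal generator, order unit, well-founded tree

## 1. Introduction

Abstract convexity describes a class of functions by writing its members as suprema or infima of elementary functions (see [13]). Real valued elementary functions are the convenient ones, since conjugates and subdifferentials are defined by subtracting their values. In monotonic analysis this approach has been applied to increasing and positively homogeneous functions and to increasing and co-radiant functions (see [6, 13]).

Mohebi and Mirzadeh [12] treated increasing and radiant (IR) functions on a topological vector space $X$ ordered by a closed convex pointed cone $S$. They showed that a non-negative IR function is a supremum of functions $k_{(y,\alpha)}$ and an infimum of convex functions $t_{(y,\beta)}$ [12, Theorems 3.2 and 3.3]. They also represented IR functions of arbitrary sign as suprema on the set $S\cup(-S)$ [12, Theorem 7.1]. The first representation needs only real valued elementary functions. The other two use the values $+\infty$ and $-\infty$, even when the represented function is finite and continuous.

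Infimal representations have since been studied under the name of star-shaped risk measures. Castagnoli et al. [5, Theorem 2] obtained real valued convex elementary functions for cash-additive functionals of bounded random variables. Laeven, Rosazza Gianin and Zullino [11, Proposition 8] removed cash-additivity and covered the spaces $L^p$, but their elementary functions again take the value $+\infty$. Without an order, Gorokhovik [8] showed that an upper semi-continuous function on a normed space is an infimum of Lipschitz convex functions if it is bounded above or positively homogeneous. On the other hand, the examples of [10, 14] give continuous functions on infinite dimensional normed spaces with no continuous convex majorant.

In this paper we ask whether any choice of real valued elementary functions, convex or not, can replace those of [12]. Since every class generates itself, some restriction is needed. We require that the elementary functions depend in a Borel way on a parameter from a Borel subset of a Polish space. The parameter may be infinite dimensional.

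Let $X$ be a separable F-space. Our main result, Theorem 3.1, assumes that $X\ne S+E$ for every finite dimensional subspace $E$. It says that every such family whose members are locally bounded above fails to majorize some continuous non-negative IR function. Theorem 4.1 shows that the assumption on $S$ is also necessary. Theorem 5.1 treats the class of all real valued IR functions vanishing at $0$, with elementary functions taken from the same class. The answer is as follows.

| Codimension of $S-S$ | Borel supremal generator | Borel infimal generator |
|---|---|---|
| $0$ | always | if and only if $S-S$ has an order unit |
| $1$ | if and only if $S-S$ has an order unit | if and only if $S-S$ has an order unit |
| $\ge 2$ | never | never |

Thus in $\ell_p$ and $L^p[0,1]$, $p<\infty$, the supremal representation of [12] can be made real valued on the whole space, while the infimal one cannot be made real valued.

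The use of well-founded trees to exclude universal objects is a known method (see Bourgain [4]). For unrestricted continuous functions there is a related result: if $Z$ is metrizable and $C_p(Z)$ lies in a $K$-analytic subspace of $\mathbb R^Z$, then $Z$ is $\sigma$-compact [2, Proposition 3.8]. Our contribution is to realize every well-founded tree by an IR function, under the exact condition on the cone, and to derive the resulting classification.

Section 2 fixes the notation and recalls the results we use. The lower bound is proved in Section 3. Continuous IR functions are treated in Section 4, and arbitrary real valued IR functions in Section 5.

## 2. Preliminaries

Throughout, $X$ is a real separable F-space. Thus its topology comes from a complete metric $\|x-y\|$, where $\|x+y\|\le\|x\|+\|y\|$ and $\|\mu x\|\le\|x\|$ for $|\mu|\le1$. Local convexity is not assumed. If $X$ is a Banach space, $\|\cdot\|$ is its norm. We write $B(z,r)$ for the closed ball and put $\mathbb N=\{1,2,\dots\}$. A closed convex pointed cone $S\subset X$ is fixed, and $x\le y$ means $y-x\in S$.

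**Definition 2.1.** A function $f:X\to[-\infty,+\infty]$ is *IR* if it is increasing and $f(\lambda x)\le\lambda f(x)$ for all $x\in X$ and $\lambda\in(0,1]$. We denote by $\mathcal R(X)$ the set of real valued IR functions with $f(0)=0$, and by $\mathcal C(X)$ the set of its continuous members.

The second requirement says that $f(\lambda x)/\lambda$ is non-decreasing in $\lambda>0$. It holds if $f(0)=0$ and $f$ is *convex-along-rays*, that is, convex on each closed ray from the origin.

**Definition 2.2.** A family $(h_\xi)_{\xi\in P}$ of functions $h_\xi:X\to\mathbb R$ is a *Borel family* if $P$ is a Borel subset of a Polish space and $\xi\mapsto h_\xi(x)$ is Borel measurable for each $x\in X$. It is a *Borel supremal (infimal) generator* of a class $\mathcal F$ if each $f\in\mathcal F$ is the point-wise supremum (infimum) of a subfamily.

Members of a Borel family are real valued by definition. A countable union of Borel families is a Borel family. So is the family of all finite sums, products, maxima and minima of members of a Borel family.

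**Definition 2.3.** The cone $S$ is *generating* if $X=S-S$, and *almost solid* if $X=S+E$ for some finite dimensional subspace $E$. An element $u\in S$ is an *order unit of* $S-S$ if each $y\in S-S$ satisfies $y\le au$ for some $a>0$.

**Remark 2.1.** For a generating cone, being almost solid, having an order unit and having an interior point are equivalent. Indeed, let $X=S+E$, so that also $X=E-S$. As $S$ is generating, some $u\in S$ satisfies $u\ge\pm w$ for all $w$ in a basis of $E$, and such a $u$ is an order unit. If $u$ is an order unit, then $X=\bigcup_m m(u-S)$, and Baire's theorem gives $\operatorname{int}S\neq\emptyset$. If $u\in\operatorname{int}S$, then $X=S+\mathbb Ru$.

For a finite sequence $s=(s_1,\dots,s_k)\in\mathbb N^{<\mathbb N}$, put $|s|=k$ and $s|j=(s_1,\dots,s_j)$. A *tree* is a non-empty subset of $\mathbb N^{<\mathbb N}$ closed under taking initial segments. It is *well-founded* if it has no infinite branch. The trees form a closed subset of the Polish space $\{0,1\}^{\mathbb N^{<\mathbb N}}$.

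**Theorem 2.1.** ([9, Theorem 31.2]) *If $\mathcal A$ is an analytic set of well-founded trees, then the ranks of its members are bounded by a countable ordinal.*

Rank is monotone under inclusion, and well-founded trees have arbitrarily large countable ranks. Hence some well-founded tree is contained in no member of $\mathcal A$. We use the theorem only in this form.

## 3. Non-negative IR functions without elementary majorants

In this section we prove the lower bound. We begin by describing cones that are not almost solid. In Banach spaces the following lemma expresses the known relation between compactly epi-Lipschitzian and sequentially normally compact sets (see [3, 7]).

**Lemma 3.1.** *Suppose that $S$ is not almost solid. Then there are increasing $1$-Lipschitz functions $\phi_n:X\to\mathbb R$, with $\phi_n(0)=0$ and $\phi_n\to0$ point-wise, such that for each $r>0$ there is $\delta(r)>0$ with*

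$$\liminf_{n\to\infty}\ \sup_{B(z,r)}\phi_n>2\delta(r),\qquad\forall\,z\in X.\tag{1}$$

*If $X$ is a Banach space, the $\phi_n$ can be taken linear.*

*Proof.* Let $\{z_i\}$ be dense in $X$, and put $F_n:=\{0,\pm z_1,\dots,\pm z_n\}$. If $K$ is the convex hull of a finite set, then $K-S$ is closed and convex. It is not a neighborhood of $0$, since otherwise $X=\operatorname{span}K-S$.

First let $X$ be a Banach space. Choose $v_n\in B(0,1)$ outside $\operatorname{conv}F_n-S$. By separation, there is a linear functional $\phi_n$ of norm one such that $\phi_n\le\phi_n(v_n)\le1$ on $\operatorname{conv}F_n-S$. Then $\phi_n\ge0$ on $S$, and $|\phi_n(z_i)|\le1$ for $i\le n$. Therefore $\limsup_n|\phi_n(x)|\le1$ for every $x\in X$, and homogeneity gives $\phi_n(x)\to0$. Since $\sup_{B(z,r)}\phi_n=\phi_n(z)+r$, (1) holds with $\delta(r)=r/3$.

In the general case put

$$\phi_n(x):=\operatorname{dist}(x,F_n-S).$$

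These functions are $1$-Lipschitz, vanish at $0$ and tend to $0$ point-wise. They are increasing because $(F_n-S)-S=F_n-S$.

Fix $r>0$ and let $V:=B(0,r)$. We claim that there is $\varepsilon>0$ such that, for every non-empty finite set $F$, some $v\in V$ satisfies $\operatorname{dist}(v,F-S)\ge\varepsilon$. Applying the claim to the translates $F=F_n-z$ gives (1) with $\delta(r)=\varepsilon/3$.

If the claim fails, then for every neighborhood $W$ of $0$ there is a finite set $F_W$ such that

$$V\subset F_W+W-S.\tag{2}$$

Take $W=\frac12V$ and $K:=\operatorname{conv}(F_W\cup\{0\})$. Iterating (2), we obtain

$$V\subset(2-2^{1-m})K+2^{-m}V-S\subset 2K+2^{-m}V-S,\qquad\forall\,m\in\mathbb N.$$

Now let $\eta>0$ and $W'=B(0,\eta)$. For large $m$ one has $2^{-m}F_{W'}\subset B(0,\eta)$, and then (2) gives $2^{-m}V\subset B(0,2\eta)-S$. Hence $V\subset 2K-S+B(0,2\eta)$ for all $\eta>0$. Since $2K-S$ is closed, it contains $V$. This contradicts the first paragraph. □

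The next proposition provides a fixed countable set of points on which IR functions can be made arbitrarily large along any well-founded tree.

**Proposition 3.1.** *Suppose that $S$ is not almost solid, and let $U\subset X$ be non-empty and open. Then there are points $x_s\in U$, $s\in\mathbb N^{<\mathbb N}$, with the following properties.*

*(i) If $|s|=k\ge1$, then $\|x_s-x_{s|(k-1)}\|\le2^{-k}$.*

*(ii) For every well-founded tree $\mathcal T$ and all numbers $a_s\ge0$, there is a non-negative $f\in\mathcal C(X)$ such that $f(x_s)\ge a_s$ for all non-empty $s\in\mathcal T$.*

*If $X$ is a Banach space, $f$ can be taken of class $C^\infty$ and convex-along-rays.*

*Proof.* Take $\phi_n$ and $\delta(\cdot)$ from Lemma 3.1, with $\phi_n$ linear in the Banach case. Choose $x_\emptyset\in U$ and $r_1\in(0,\frac12]$ such that $B(x_\emptyset,2r_1)\subset U$. Define

$$\delta_k:=\delta(r_k),\qquad r_{k+1}:=\tfrac12\min\{r_k,\delta_k\}.$$

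Using (1) and induction on $k$, choose for each $s=(s_1,\dots,s_k)$ an index $n(s)\ge s_k$ and a point $x_s$ with

$$x_s\in B(x_{s|(k-1)},r_k),\qquad \phi_{n(s)}(x_s)>2\delta_k.$$

All these points lie in $U$, and (i) holds. For $1\le j\le|s|$ we have $\|x_s-x_{s|j}\|\le 2r_{j+1}\le\delta_j$, and so

$$\phi_{n(s|j)}(x_s)\ge\delta_j.\tag{3}$$

Fix a convex $C^\infty$ function $\theta:\mathbb R\to[0,+\infty)$ with $\theta=0$ on $(-\infty,\frac12]$ and $\theta(1)=1$. It is non-decreasing. Put

$$g_s(x):=\prod_{j=1}^{|s|}\theta\Big(\frac{\phi_{n(s|j)}(x)}{\delta_j}\Big),\qquad \psi:=\sum_{s\in\mathcal T,\ s\ne\emptyset}a_sg_s.\tag{4}$$

Each $g_s$ in this sum is continuous, non-negative and increasing, and vanishes on $B(0,\delta_1/2)$. By (3), $g_s(x_s)\ge1$.

We show that the sum is locally finite. Fix $x\in X$ and consider the tree

$$\mathcal T_x:=\{s\in\mathcal T:\ \phi_{n(s|j)}(x)>\delta_j/4\ \text{ for }1\le j\le|s|\}.$$

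Since $n(s_1,\dots,s_k)\ge s_k$ and $\phi_n(x)\to0$, each node of $\mathcal T_x$ has finitely many immediate successors. As $\mathcal T_x$ is well-founded, it is finite by König's lemma. Let $m$ exceed the length of each of its members, and put $\rho:=\frac14\min_{j\le m}\delta_j$.

Suppose that $s\in\mathcal T$, $y\in B(x,\rho)$ and $g_s(y)>0$. With $l:=\min\{m,|s|\}$ we get

$$\phi_{n(s|j)}(x)>\delta_j/2-\rho\ge\delta_j/4,\qquad 1\le j\le l.$$

Thus $s|l\in\mathcal T_x$. This forces $l<m$, and so $s=s|l\in\mathcal T_x$. Hence only finitely many terms of (4) are non-zero on $B(x,\rho)$.

It follows that $\psi$ is real valued, continuous, non-negative and increasing. It vanishes near $0$ and satisfies $\psi(x_s)\ge a_s$ for all non-empty $s\in\mathcal T$.

In the Banach case $\psi$ is of class $C^\infty$. Along a ray, each factor of $g_s$ has the form $\mu\mapsto\theta(c\mu)$, $\mu\ge0$. Such functions are non-negative, non-decreasing and convex, and products preserve these three properties together. So $\psi$ is convex-along-rays, and we take $f=\psi$.

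In the general case put

$$f(x):=\sup_{0<\mu\le1}\frac{\psi(\mu x)}{\mu}.$$

The quotient, extended by $0$ at $\mu=0$, vanishes near $\{0\}\times X$ and is therefore continuous on $[0,1]\times X$. By compactness of $[0,1]$, $f$ is real valued and continuous. It is increasing, $f(0)=0$ and $f\ge\psi$. Finally, for $\lambda\in(0,1]$,

$$f(\lambda x)=\lambda\sup_{0<\nu\le\lambda}\frac{\psi(\nu x)}{\nu}\le\lambda f(x).\qquad\square$$

**Theorem 3.1.** *Suppose that $S$ is not almost solid. Let $(h_\xi)_{\xi\in P}$ be a Borel family of functions on $X$, each locally bounded above, and let $U\subset X$ be non-empty and open. Then there is a non-negative $f\in\mathcal C(X)$ such that*

$$\sup_{x\in U}\big(f(x)-h_\xi(x)\big)=+\infty,\qquad\forall\,\xi\in P.$$

*If $X$ is a Banach space, $f$ can be taken of class $C^\infty$ and convex-along-rays.*

*Proof.* Let $x_s$ be the points of Proposition 3.1. For $\xi\in P$ and $m\in\mathbb N$, define the tree

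$$\mathcal T_{\xi,m}:=\{s:\ h_\xi(x_{s|j})+m\ge j\ \text{ for }1\le j\le|s|\}.$$

If it had an infinite branch $\sigma$, the points $x_{\sigma|j}$ would converge, by Proposition 3.1(i) and completeness, while $h_\xi(x_{\sigma|j})\to+\infty$. This is impossible because $h_\xi$ is locally bounded above. So $\mathcal T_{\xi,m}$ is well-founded.

For each $s$, the condition $s\in\mathcal T_{\xi,m}$ defines a Borel subset of $P\times\mathbb N$. Hence $(\xi,m)\mapsto\mathcal T_{\xi,m}$ is a Borel map, and its range is analytic. By Theorem 2.1, there is a well-founded tree $\mathcal T$ contained in no $\mathcal T_{\xi,m}$.

Apply Proposition 3.1(ii) to $\mathcal T$ with $a_s=|s|$. If the resulting $f$ satisfied $f\le h_\xi+m$ on $U$, we would have

$$h_\xi(x_{s|j})+m\ge f(x_{s|j})\ge j$$

for all $s\in\mathcal T$ and $1\le j\le|s|$. This means $\mathcal T\subset\mathcal T_{\xi,m}$, a contradiction. □

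To exclude convex majorants, one explicit tree is enough. The last step of the next proof is an observation from [10] (see [14, Lemma 5.1]).

**Corollary 3.1.** *If $S$ is not almost solid, then some non-negative $f\in\mathcal C(X)$ has no real valued continuous convex majorant.*

*Proof.* In Proposition 3.1, let $\mathcal T$ consist of $\emptyset$ and all non-empty $s$ with $|s|\le s_1$, and let $a_s$ be the last entry of $s$. For $k\ge2$, all immediate successors of the sequence $s=(k,\dots,k)$ of length $k-1$ lie in $\mathcal T$. So $f$ is unbounded on $B(x_s,2^{-k})$.

If $g$ is real valued, continuous and convex, there is $k\ge2$ such that $g(2v)\le g(0)+1$ for $\|v\|\le2^{-k}$. The inequality $g(x+v)\le\frac12g(2x)+\frac12g(2v)$ shows that $g$ is bounded above on every ball of radius $2^{-k}$. Hence $g$ does not majorize $f$. □

**Example 3.1.** Let $X$ be $c_0$ or $\ell_p$ $(1\le p<\infty)$ with the coordinate-wise order and unit vectors $e_n$. The series

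$$f(x):=\sum_{n\ge2}(x_1^+x_n^+)^n$$

converges locally uniformly and defines a member of $\mathcal C(X)$. Since $f(ke_1+\frac2ke_n)=2^n$, this function is unbounded on $B(ke_1,2/k)$ for every $k$. So it has no real valued continuous convex majorant.

**Example 3.2.** Let $X=L^p[0,1]$ $(1\le p<\infty)$ with the usual order. Let $\phi_n(x)$ be the supremum of $\|x^+\mathbf 1_A\|_p$ over the sets $A$ of measure at most $1/n$. These functions are increasing, sublinear and $1$-Lipschitz, and tend to $0$ point-wise. With $v=rn^{1/p}\mathbf 1_{[0,1/n]}$ we have $\phi_n(z+v)\ge r-\phi_n(-z)$, which gives (1). Using these $\phi_n$ in (4), we obtain in Theorem 3.1 and Corollary 3.1 a continuous $f$ such that $f(x)$ depends only on the distribution of $x$. Thus the obstruction persists for law-invariant functionals.

**Remark 3.1.** The proof of Theorem 3.1 works for analytic parameter sets $P$, but the statement fails for co-analytic ones. Let $\mathcal O$ be a countable base of $X$, and for $a\in[0,+\infty]^{\mathcal O}$ put $h_a(x):=\inf\{a(O):x\in O\in\mathcal O\}$. This is a Borel function of $(a,x)$, so the set of those $a$ for which $h_a$ is everywhere finite is co-analytic. The corresponding $h_a$ are exactly the non-negative real valued upper semi-continuous functions.

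## 4. Abstract concavity of continuous IR functions

In this section we show that the hypothesis of Theorem 3.1 is sharp. For almost solid cones we construct real valued substitutes for the functions $t_{(y,\beta)}$ of [12].

Let $X=S+E$ with $\dim E<\infty$, and let $K_0$ be a compact convex neighborhood of $0$ in $E$. The closed sets $mK_0-S$ cover $X$, so one of them has an interior point $x_0$. Also $-x_0\in m'K_0-S$ for some $m'$. With $K:=(m+m')K_0$, the set $K-S$ is therefore a convex neighborhood of $0$. Its gauge

$$q(x):=\inf\{a>0:\ x\in aK-S\}$$

is continuous, sublinear and increasing.

Let $\Gamma$ be the set of continuous convex functions $\gamma:[0,+\infty)\to[0,+\infty)$ with $\gamma(0)=0$. Its members are non-decreasing, and it is a Polish space under locally uniform convergence. For $(y,c,\gamma)\in X\times\mathbb R\times\Gamma$, define

$$w_{(y,c,\gamma)}(x):=\min_{0\le\lambda\le1}\big\{\lambda c+\gamma(q(x-\lambda y))\big\},\qquad(x\in X).\tag{5}$$

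This is convex and increasing in $x$, and jointly continuous in $(x,y,c,\gamma)$. The condition $w_{(y,c,\gamma)}(0)=0$ defines a closed set of parameters. The corresponding functions form a Borel family $\mathcal W$ of convex members of $\mathcal C(X)$.

**Proposition 4.1.** *If $S$ is almost solid, then every upper semi-continuous $f\in\mathcal R(X)$ is the infimum of a subfamily of $\mathcal W$.*

*Proof.* Fix $y\in X$ and $c>f(y)$. Since $K$ is compact, there is $\varepsilon>0$ such that $f\le c$ on $y+\varepsilon K$. The set $K':=K+[0,1/\varepsilon]y$ is compact and contains $0$. Hence

$$b(a):=\max_{z\in K'}\frac{f(az)}{a},\qquad(a>0),$$

is finite and non-negative. It is non-decreasing because $f$ is radiant. Put

$$\gamma(a):=\frac{|c|a}{\varepsilon}+\int_0^{2a}b(\mu)\,d\mu.$$

Then $\gamma\in\Gamma$, and $\gamma(a)\ge|c|a/\varepsilon+ab(a)$ for $a>0$.

Let $x\in X$, $\lambda\in[0,1]$ and $a>q(x-\lambda y)$, so that $x\in\lambda y+aK-S$. If $a\le\varepsilon\lambda$, then $x\in\lambda(y+\varepsilon K)-S$, and so $f(x)\le\lambda c$. If $a>\varepsilon\lambda$, then $x\in aK'-S$, and so

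$$f(x)\le ab(a)\le\gamma(a)-|c|a/\varepsilon\le\gamma(a)+\lambda c.$$

In both cases $f(x)\le\lambda c+\gamma(a)$. Letting $a$ decrease to $q(x-\lambda y)$ and minimizing over $\lambda$, we get $f\le w_{(y,c,\gamma)}$.

Taking $\lambda=0$ in (5) gives $0=f(0)\le w_{(y,c,\gamma)}(0)\le0$, so $w_{(y,c,\gamma)}\in\mathcal W$. Taking $\lambda=1$ gives $w_{(y,c,\gamma)}(y)\le c$. Since $y$ and $c>f(y)$ were arbitrary, the result follows. □

**Theorem 4.1.** *The following conditions are equivalent.*

*(i) $S$ is almost solid.*

*(ii) $\mathcal C(X)$ has a Borel infimal generator consisting of convex members of $\mathcal C(X)$.*

*(iii) The non-negative members of $\mathcal C(X)$ have a Borel infimal generator consisting of functions that are locally bounded above.*

*(iv) Every non-negative member of $\mathcal C(X)$ has a real valued continuous convex majorant.*

*Proof.* Proposition 4.1 gives $(i)\Rightarrow(ii)$, and $(ii)$ implies both $(iii)$ and $(iv)$. Theorem 3.1 gives $(iii)\Rightarrow(i)$, and Corollary 3.1 gives $(iv)\Rightarrow(i)$. □

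**Remark 4.1.** Separability cannot be dropped from $(iv)\Rightarrow(i)$. Consider the Banach lattice of bounded, countably supported functions on an uncountable set, with the supremum norm. It has no order unit, so $(i)$ fails. Every bounded sequence has an upper bound, so every real valued increasing function is bounded above on bounded sets. The proof of Proposition 4.1 then applies with $K$ the unit ball and a supremum in the definition of $b$. Thus $(iv)$ holds.

## 5. Abstract convexity of real valued IR functions

In this section we drop continuity and treat both kinds of generators of $\mathcal R(X)$. For $y\in X$ and $c\in\mathbb R$, define

$$l_{(y,c)}(x):=\sup\{\lambda c:\ \lambda\ge1,\ \lambda y\le x\},$$

$$d_{(y,c)}(x):=\inf\{\lambda c:\ 0\le\lambda\le1,\ x\le\lambda y\},$$

with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. Both are IR functions. They are essentially the elementary functions of [12]. In its notation, $\max\{l_{(y,c)},0\}=k_{(y/c,c)}$ and $d_{(y,c)}=t_{(y/c,c)}$ for $c>0$, while $l_{(y,c)}=u_{(-y/c,c)}$ for $c<0$.

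**Lemma 5.1.** *Let $(g_\xi)_{\xi\in P}$ be a Borel family in $\mathcal R(X)$.*

*(i) If every $f\in\mathcal R(X)$ has a minorant $g_\xi$, then the functions $\max\{l_{(y,c)},g_\xi\}$, where $c\le0$ or $y\notin-S$, form a Borel supremal generator of $\mathcal R(X)$.*

*(ii) If every $f\in\mathcal R(X)$ has a majorant $g_\xi$, then the functions $\min\{d_{(y,c)},g_\xi\}$, where $c\ge0$ or $y\notin S$, form a Borel infimal generator of $\mathcal R(X)$.*

*Both generators are contained in $\mathcal R(X)$, and the supremum or infimum is attained at every point.*

*Proof.* $(i)$. If $l_{(y,c)}(x)=+\infty$, then $c>0$ and $y\le x/\lambda$ for arbitrarily large $\lambda$, whence $y\in-S$. So for the permitted pairs $(y,c)$ we have $l_{(y,c)}<+\infty$, and also $l_{(y,c)}(0)\le0$. Thus $\max\{l_{(y,c)},g_\xi\}\in\mathcal R(X)$.

For fixed $x\in X$ and $a\in\mathbb R$, the set $\{(y,c):l_{(y,c)}(x)>a\}$ is the projection of the $F_\sigma$ set

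$$\{(y,c,\lambda):\ \lambda\ge1,\ \lambda y\le x,\ \lambda c>a\}$$

along a $\sigma$-compact factor. It is therefore $F_\sigma$, and the family is Borel.

Let $f\in\mathcal R(X)$, $g_\xi\le f$ and $y\in X$. The pair $(y,f(y))$ is permitted because $f\le0$ on $-S$. If $\lambda\ge1$ and $\lambda y\le x$, then $\lambda f(y)\le f(\lambda y)\le f(x)$. Hence $\max\{l_{(y,f(y))},g_\xi\}\le f$, with equality at $y$.

$(ii)$. One has $d_{(y,c)}\ge-|c|$, and $d_{(y,c)}(0)=0$ for the permitted pairs. The same projection argument shows that $\{(y,c):d_{(y,c)}(x)<a\}$ is $F_\sigma$. For $f\in\mathcal R(X)$, the pair $(y,f(y))$ is permitted because $f\ge0$ on $S$. If $0\le\lambda\le1$ and $x\le\lambda y$, then $f(x)\le\lambda f(y)$. So for $g_\xi\ge f$ we have $\min\{d_{(y,f(y))},g_\xi\}\ge f$, with equality at $y$. □

The next lemma is the classical open decomposition argument for closed cones (see [1, Chapter 2]). We include the proof.

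**Lemma 5.2.** *If $Y:=S-S$ has finite codimension in $X$, then $Y$ is closed and every increasing function $f:Y\to\mathbb R$ is locally bounded.*

*Proof.* The formula

$$\|y\|_S:=\inf\{\|a\|+\|b\|:\ y=a-b,\ a,b\in S\}$$

defines an F-norm on $Y$ with $\|y\|\le\|y\|_S$. If $\sum\|y_n\|_S<\infty$, write $y_n=a_n-b_n$ with $a_n,b_n\in S$ and $\sum(\|a_n\|+\|b_n\|)<\infty$. The series $\sum a_n$ and $\sum b_n$ converge in $X$ and their tails lie in $S$. So $\sum y_n$ converges for $\|\cdot\|_S$, and $(Y,\|\cdot\|_S)$ is complete.

Let $E$ be an algebraic complement of $Y$. Addition is a continuous linear bijection from $(Y,\|\cdot\|_S)\times E$ onto $X$. By the open mapping theorem it is a homeomorphism. Thus $Y$ is closed and its two topologies agree.

Suppose that $y_n\to y$ in $Y$ and $|f(y_n)|\to\infty$. Passing to a subsequence, write $y_n-y=a_n-b_n$ with $a_n,b_n\in S$ and $\|a_n\|+\|b_n\|\le2^{-n}$. Then

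$$y-\sum_jb_j\le y_n\le y+\sum_ja_j$$

for all $n$. So $f(y_n)$ is bounded, a contradiction. □

**Theorem 5.1.** *Let $\kappa$ be the algebraic codimension of $Y=S-S$ in $X$.*

*(i) $\mathcal R(X)$ has a Borel supremal generator contained in $\mathcal R(X)$ if and only if either $\kappa=0$, or $\kappa=1$ and $Y$ has an order unit.*

*(ii) $\mathcal R(X)$ has a Borel infimal generator contained in $\mathcal R(X)$ if and only if $\kappa\le1$ and $Y$ has an order unit.*

*When such a generator exists, it can be chosen so that the supremum or infimum is attained at every point.*

*Proof.* By Lemma 5.1, existence follows once we find a Borel family of minorants, or of majorants, in $\mathcal R(X)$. Cases 1 and 2 provide these families, and Cases 3 and 4 prove non-existence.

*Case 1: $\kappa=0$.* For $m\in\mathbb N$, put $V_m:=B(0,1/m)+S$ and

$$q_m(x):=\inf\{\lambda>0:\ x\in\lambda V_m\}.$$

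The function $q_m$ is real valued, decreasing and positively homogeneous. Define

$$g_m(x):=\begin{cases}0,&x\in S,\\-m(1+q_m(x)),&x\notin S.\end{cases}\tag{6}$$

Then $g_m$ is increasing and $g_m(\lambda x)/\lambda$ is non-decreasing in $\lambda$, so $g_m\in\mathcal R(X)$.

Let $f\in\mathcal R(X)$. By Lemma 5.2, there is $m$ such that $f\ge-m$ on $B(0,1/m)$, and hence on $V_m$. For $x\in X$, put $\lambda:=1+q_m(x)$. Since $\mu V_m\subset V_m$ for $0<\mu\le1$, we have $x/\lambda\in V_m$. Therefore $f(x)\ge\lambda f(x/\lambda)\ge-m\lambda$. As $f\ge0$ on $S$, we conclude that $g_m\le f$.

*Case 2: $\kappa\le1$ and $Y$ has an order unit $u$.* The function $q_u(y):=\min\{a\ge0:y\le au\}$ is increasing and positively homogeneous on $Y$. Write $x=y+\tau v$ with $y\in Y$, where $v\notin Y$ is fixed if $\kappa=1$. If $\kappa=0$, take $v=0$ and $\tau=0$.

Put $N(a):=\lfloor a\rfloor+1$ for $a\ge0$. For a non-decreasing $\sigma:\mathbb N\to\mathbb N$, define

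$$G_\sigma(x):=\begin{cases}|\tau|\,\sigma\big(N(|\tau|+q_u(y)/|\tau|)\big),&\tau\ne0,\\ q_u(y)\,\sigma\big(N(q_u(y))\big),&\tau=0,\end{cases}$$

$$g_\sigma(x):=\begin{cases}-|\tau|\,\sigma\big(N((1+q_u(-y))/|\tau|)\big),&\tau\ne0,\\ -\sigma(1)(1+q_u(-y)),&\tau=0,\ y\notin S,\\ 0,&x\in S.\end{cases}$$

Comparable points have the same $\tau$, so these functions are increasing. The formulas show that $G_\sigma(\lambda x)/\lambda$ and $g_\sigma(\lambda x)/\lambda$ are non-decreasing in $\lambda$. Both functions vanish at $0$, and for fixed $x$ they are continuous in $\sigma$. Thus we have two Borel families in $\mathcal R(X)$.

Given $f\in\mathcal R(X)$, choose $\sigma$ so that, for all $n$ and both signs,

$$\sigma(n)\ge\max\big\{|f(n^2u\pm nv)|,\ |f(nu)|,\ n|f(-u\pm v/n)|,\ |f(-u)|\big\}.$$

In each of the following inequalities, $n$ is the argument of $\sigma$ in the corresponding formula and $\pm$ is the sign of $\tau$. For $G_\sigma$ we have

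$$x\le\frac{|\tau|}{n}(n^2u\pm nv)\quad(\tau\ne0),\qquad x\le\frac{q_u(y)}{n}(nu)\quad(\tau=0).$$

The scalar factors lie in $[0,1]$, and so $f\le G_\sigma$. For $g_\sigma$ we have

$$x\ge n|\tau|\,(-u\pm v/n)\quad(\tau\ne0),\qquad x\ge(1+q_u(-y))(-u)\quad(\tau=0).$$

Here the scalar factors are at least $1$. Together with $f\ge0$ on $S$, this gives $g_\sigma\le f$.

*Case 3: $\kappa\le1$ and $Y$ has no order unit.* By Lemma 5.2, $Y$ is a separable F-space. By Remark 2.1, $S$ is not almost solid in $Y$. Let $(h_\xi)$ be any Borel family of increasing functions on $X$.

The restrictions $h_\xi|_Y$ are locally bounded by Lemma 5.2. Theorem 3.1 gives $f\in\mathcal C(Y)$ that none of them majorizes. Extend $f$ by $0$ outside $Y$. Comparable points lie in the same coset of $Y$, so the extension belongs to $\mathcal R(X)$. Hence $(h_\xi)$ is not an infimal generator.

If $\kappa=1$, fix $v\notin Y$ and apply Theorem 3.1 instead to the functions $\tilde h_\xi(y):=-h_\xi(v-y)$ on $Y$. They are increasing, hence locally bounded. We obtain $f\in\mathcal C(Y)$ that no $\tilde h_\xi$ majorizes. Using the positively homogeneous extension of [12, Section 6], put

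$$F(y+\tau v):=\begin{cases}-\tau f(-y/\tau),&\tau>0,\\0,&\tau\le0.\end{cases}$$

Then $F$ is increasing and positively homogeneous, so $F\in\mathcal R(X)$. If $h_\xi\le F$, then $\tilde h_\xi(y)\ge-F(v-y)=f(y)$ for all $y\in Y$, which is impossible. Hence $(h_\xi)$ is not a supremal generator.

*Case 4: $\kappa\ge2$.* Let $\pi:X\to\mathbb R^2$ be a linear surjection, not necessarily continuous, that vanishes on $Y$. For each point $\omega$ of the unit circle, choose $x_\omega$ with $\pi x_\omega=\omega$. A non-empty Borel family has at most continuum many members, so we may list them as $h_\omega$, allowing repetitions. Define $F_\pm(x):=0$ if $\pi x=0$, and otherwise

$$F_\pm(x):=|\pi x|\,\big(h_\omega(x_\omega)\pm1\big),\qquad\omega=\pi x/|\pi x|.$$

These functions are positively homogeneous and constant on the cosets of $Y$, so they belong to $\mathcal R(X)$. Since $F_-(x_\omega)<h_\omega(x_\omega)<F_+(x_\omega)$, no member of the family minorizes $F_-$ and none majorizes $F_+$. □

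**Corollary 5.1.** *Let $S$ be generating. Let $\Delta$ consist of the real valued IR functions $\max\{l_{(y,c)},g_m\}$, where $g_m$ is given by (6) and $c\le0$ or $y\notin-S$. Then every $f\in\mathcal R(X)$ satisfies*

$$f(x)=\max\{h(x):\ h\in\Delta,\ h\le f\},\qquad\forall\,x\in X.$$

*On the other hand, $\mathcal R(X)$ has a Borel infimal generator consisting of increasing functions if and only if $\operatorname{int}S\ne\emptyset$.*

*Proof.* The first statement follows from Case 1 and Lemma 5.1. The second follows from Cases 2 and 3, Lemma 5.1 and Remark 2.1. □

**Example 5.1.** With the usual orders, both generators of Theorem 5.1 exist on $\mathbb R^n$ and on $C[0,1]$. On $c_0$, $\mathbb R^{\mathbb N}$, $\ell_p$ and $L^p[0,1]$ $(0<p<\infty)$, only the supremal one exists. On $\ell_2\times\mathbb R$ ordered by $\ell_2^+\times\{0\}$, neither exists.

## References

[1] C.D. Aliprantis, R. Tourky, Cones and Duality, American Mathematical Society, Providence, 2007.

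[2] T. Banakh, A. Leiderman, $\omega^\omega$-dominated function spaces and $\omega^\omega$-bases in free objects of topological algebra, arXiv:1611.06438.

[3] J.M. Borwein, Y. Lucet, B.S. Mordukhovich, Compactly epi-Lipschitzian convex sets and functions in normed spaces, J. Convex Anal. 7 (2000) 375–393.

[4] J. Bourgain, On separable Banach spaces, universal for all separable reflexive spaces, Proc. Amer. Math. Soc. 79 (1980) 241–246.

[5] E. Castagnoli, G. Cattelan, F. Maccheroni, C. Tebaldi, R. Wang, Star-shaped risk measures, Oper. Res. 70 (2022) 2637–2654; arXiv:2103.15790.

[6] A.R. Doagooei, H. Mohebi, Monotonic analysis over ordered topological vector spaces: IV, J. Global Optim. 45 (2009) 355–369.

[7] M. Fabian, B.S. Mordukhovich, Sequential normal compactness versus topological normal compactness in variational analysis, Nonlinear Anal. 54 (2003) 1057–1067.

[8] V.V. Gorokhovik, On the representation of upper semicontinuous functions defined on infinite-dimensional normed spaces as lower envelopes of families of convex functions, Trudy Inst. Mat. Mekh. UrO RAN 23:1 (2017) 88–102.

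[9] A.S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

[10] E. Kopecká, J. Malý, Remarks on delta-convex functions, Comment. Math. Univ. Carolin. 31 (1990) 501–510.

[11] R.J.A. Laeven, E. Rosazza Gianin, M. Zullino, Dynamic return and star-shaped risk measures via BSDEs, arXiv:2307.03447.

[12] H. Mohebi, S. Mirzadeh, Abstract convexity of extended real valued increasing and radiant functions, Filomat 26:5 (2012) 1005–1022.

[13] A.M. Rubinov, Abstract Convexity and Global Optimization, Kluwer Academic Publishers, Dordrecht, 2000.

[14] L. Veselý, L. Zajíček, On compositions of d.c. functions and mappings, J. Convex Anal. 16 (2009) 423–439; arXiv:0706.0624.
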